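\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Her}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\mathbf{V}\mathrm{ar}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\eps}{\varepsilon}

\title{Nearest-neighbour quantization in Gaussian inverse regression:\\ sharp sample sizes and the effect of pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We consider a response that depends on a standard Gaussian vector $X\in\R^d$ through $K$ indices and a fixed smooth link. The vector $X$ is recorded only through its nearest point in a grid of size $N$, chosen independently of the sample. Let $k$ be the number of inverse moments needed to span the index space. For $d$ and $N$ larger than constants, we prove that the minimax sample size for accuracy $\eps\le1/4$ is of order $d\eps^{-2}\max(1,d/\log N)^k$, and that randomly rotated $\mathbf L^2$-optimal grids attain it. The lower bound comes from a dimension-free inequality for partitions of Gaussian space into convex cells. It fails without convexity: for one index and odd $k\ge3$, a single bit does polynomially better than every grid of polynomial size. For one index and large $d$, we also prove that sliced inverse regression, pooled over the rotations of a suitable grid, has exactly the right principal direction. Three points suffice for symmetric dependence of order two. Finally, forecasting from quantized covariates alone can require any prescribed power of $d/\log N$ observations.

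\section{Introduction}

Regression on a high-dimensional explanatory variable becomes tractable when the response depends on a few linear combinations of its coordinates. We study the model
\begin{equation}\label{model}
Y=f(B'X,\zeta),
\end{equation}
where $X\in\R^d$, $B$ is a $d\times K$ matrix, $f$ is unknown and the error $\zeta$ is independent of $X$. The identifiable parameter is the column space of $B$, called the effective dimension reduction (EDR) space. When $K=1$ we write $\beta$ for $B$.

Sliced inverse regression (SIR), due to Li (1991), estimates this space from $\E[X|Y]$. It fails under symmetric dependence, and one then turns to the second inverse moment (Cook and Weisberg, 1991) or the third (Yin and Cook, 2003). We call \emph{order} of the model the number $k$ of inverse moments needed to span the EDR space.

Aza\"\i s, G\'egout-Petit and Saracco (2011) proposed to replace $X$ by its projection $\hat X$ on an optimal grid of $N$ points. For fixed $d$ they bounded the population error of the resulting SIR direction by $\mathcal O(N^{-1/d})$. They then forecast $Y$ by quantizing the estimated index. In simulations they pooled several grids, and the method appeared more robust than SIR to symmetric dependence. Their work raises three questions. How many observations does quantization cost? Could another grid do better than the one that minimizes distortion? Can a first-moment method really detect symmetric dependence? We answer them for Gaussian covariates and smooth links in high dimension. Throughout, $N\ge2$ and
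\[
\rho=\min\Big(1,\frac{\log N}{d}\Big).
\]

Section~\ref{s:quant} gives the main tool. A partition into $N$ convex cells retains at most a proportion $C_m\rho^m$ of the variance of the $m$-th Hermite polynomial in a typical direction. Up to constants, this is what remains after adding Gaussian noise. In Section~\ref{s:est} we deduce that $d\eps^{-2}\rho^{-k}$ observations are necessary for all grids chosen independently of the sample. The same number is sufficient for rotated optimal grids, once $N$ exceeds a constant. Section~\ref{s:fore} shows that forecasting from a single stage of quantization can be much harder than finding the direction. Section~\ref{s:pool} proves that pooling can remove both the bias of quantized SIR and its blindness to symmetric dependence. The Appendix contains the proofs.

\smallskip

The closest statistical results concern arbitrary encoders. The Fisher information bounds of Barnes, Han and \"Ozg\"ur (2020) give the lower bound of order $d^2/(\eps^2\log N)$, which is our case $k=1$, and we follow their strategy of bounding the trace of the information. See also Acharya et al.\ (2020), and Hill and Slawski (2026) for one-bit linear regression. Dudeja and Hsu (2024) proved communication lower bounds of order $d^{\lceil(k+1)/2\rceil}$ for related problems with $k$-th order signals. Kipnis and Reeves (2021) compared random spherical codes with additive Gaussian noise.

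For $K=1$, our order is the generative exponent of Damian et al.\ (2024). For $k\ge2$, their partial trace estimator uses about $d^{k/2}$ unquantized observations. Joshi et al.\ (2025) explained that partial traces exploit the norm $|X|$. One bit can carry information on this norm, and we must show that convex cells cannot carry much. No bound valid for all encoders can give our rate (Proposition~\ref{p:bit}).

On the geometric side, Nazarov bounded the Gaussian surface area of a polytope with $N$ facets by $C\sqrt{\log N}$ (see Klivans, O'Donnell and Servedio, 2008). De, Nadimpalli and Servedio (2024) bounded the first derivative of its measure under dilation by $C\log N$. Fang et al.\ (2023) integrated by parts over faces to treat derivatives up to order three, under a nondegeneracy condition. We need derivatives of every order, with no condition on the facets, and relative to the possibly tiny measure of each cell.

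\section{About optimal quantization and convex cells}\label{s:quant}

\subsection{Grids}

Let $X\sim\mathcal N(0,I_d)$, with density $\phi$. For a grid $\gamma\subset\R^d$ of at most $N$ points, let $\hat X=\Proj_\gamma(X)$ be the point of $\gamma$ nearest to $X$. The grid is \emph{optimal} if it minimizes $\E|X-\hat X|^2$. It is \emph{stationary} if $\E[X|\hat X]=\hat X$. Optimal grids exist and are stationary (Graf and Luschgy, 2000).

The cells of any grid are convex. More generally, a \emph{convex partition} is a covering of $\R^d$ by convex sets with disjoint interiors. Given such a partition, $\Pi$ denotes conditional expectation given the cell that contains $X$. Random directions that are independent of $X$ are held fixed in this expectation.

\subsection{An inequality for convex cells}

Define the Hermite tensors by $\nabla^m\phi=(-1)^m\Her_m\phi$. Let $h_m$ be the Hermite polynomials on $\R$, normalized by $\E h_m(X_1)^2=1$. For a symmetric tensor, $\|\cdot\|$ is the Euclidean norm and $\tr^j$ is the contraction of $j$ pairs of indices. Thus $\tr\Her_2(x)=|x|^2-d$. Let $\theta$ be uniform on the unit sphere and independent of $X$.

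\begin{theorem}\label{t:convex}
For every convex partition of $\R^d$ with at most $N$ cells, and all integers $j,\ell\ge0$ and $m,q\ge1$,
\begin{align}
\Big\|\,\big\|\Pi\,\tr^j\Her_{\ell+2j}(X)\big\|\,\Big\|_q&\le C_{j,\ell,q}\,(\log N)^{j+\ell/2},\label{e:trace}\\
\big\|\Pi\,h_m(\theta'X)\big\|_q&\le C_{m,q}\,\rho^{m/2}.\label{e:ridge}
\end{align}
The constants depend neither on $d$, nor on $N$, nor on the partition.
\end{theorem}
The proof is given in Appendix A.1.

\medskip

The case $j=0$ is the classical level-$\ell$ inequality, which holds for all partitions. The point of \eqref{e:trace} is that taking a trace costs $\log N$ instead of $\sqrt d$. This is false for the two cells $\{|x|^2\le d\}$ and $\{|x|^2>d\}$, already for $j=1$ and $\ell=0$. To interpret \eqref{e:ridge}, replace the cell by $\sqrt\rho X+\sqrt{1-\rho}\,G$, where $G$ is an independent copy of $X$. For $q=2$ the left side then equals $\rho^{m/2}$.

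\section{Estimation of the EDR space}\label{s:est}

\subsection{Assumptions}

Put $Z=B'X$ and $c_j(Y)=\E[\Her_j(Z)|Y]/\sqrt{j!}$. The \emph{order} $k$ is the least integer such that no nonzero $w\in\R^K$ satisfies $c_j(Y)(w,\cdot)=0$ a.s.\ for all $1\le j\le k$. We assume:
\[
\begin{array}{ll}
(\mathcal A_1)& X\sim\mathcal N(0,I_d)\text{ and }B'B=I_K.\\
(\mathcal A_2)& \text{Given }Z=z,\ Y\text{ has a density }p(y|z)>0,\text{ of class }C^\infty\text{ in }z,\text{ and each}\\
&\text{ratio }\partial_z^\alpha p(Y|Z)/p(Y|Z)\text{ has finite moments of all orders.}\\
(\mathcal A_3)& \text{The order }k\text{ is finite.}
\end{array}
\]
The density is taken with respect to any $\sigma$-finite measure on $\R$. The link $p$ and the integer $K$ do not vary with $d$. The constants $c,C>0$ may depend on them, and on the slices introduced below.

Assumption $(\mathcal A_2)$ holds for $Y=g(Z)+\zeta$ if $\zeta$ is Gaussian and $g$ is smooth, with derivatives of at most exponential growth. By completeness of the Hermite polynomials, $(\mathcal A_3)$ only says that no direction of $\R^K$ is redundant. For example, $Z^3+\zeta$ has order 1 and $Z^2+\zeta$ has order 2. A binary response with mean $\frac12+\frac14\sin z_1\sin z_2\sin z_3$ has order 3.

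A \emph{quantization scheme} is a sequence of random convex partitions, each with at most $N$ cells, independent of the i.i.d.\ sample $(X_i,Y_i)_{i\le n}$. The statistician sees the partitions, the $Y_i$, and the cell of $X_i$ in the $i$-th partition. This includes a single grid, and grids trained on separate unlabelled data. It also includes $r$ grids applied to every observation, with $N^r$ in place of $N$.

An estimated $K$-dimensional space, with orthonormal basis $\hat B$, is \emph{$\eps$-accurate} if
\[
\inf_B\ \prob\big(\|\hat B\hat B'-BB'\|_{\rm op}\le\eps\big)\ge3/4 .
\]

\subsection{The estimator and its optimality}

Let $\mathcal S$ be a finite partition of $\R$ into intervals such that the sliced response $\hat Y$ also has order $k$. Such slices exist, because intervals generate the Borel sets and $\R^K$ has finite dimension.

Fix an optimal grid $\gamma$ and independent Haar orthogonal matrices $O_i$. Quantize $X_i$ on the grid $O_i\gamma$, and let $W_i$ be the unit vector in the direction of the result. If the result is $0$, let $W_i$ be the first column of $O_i$. Let $Q_j$ be the Gegenbauer polynomial of degree $j$, with positive leading coefficient and $\E Q_j(\theta_1)^2=1$. The estimator has two steps.
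\begin{enumerate}
\item Take a net $\mathcal V$ of the unit sphere, with geodesic mesh $1/(2k)$ and at most $e^{Cd}$ points. For $S\in\mathcal S$, $1\le j\le k$ and $v\in\mathcal V$, let $\hat m_{S,j}(v)$ be the median of the means of $\one_S(Y_i)Q_j(v'W_i)$ over $\lceil C_1d\rceil$ equal blocks. Here $C_1$ is a large constant.
\item Choose $\hat B$ with orthonormal columns, and polynomials $\hat\pi_{S,j}$ of degree at most $j$ on $\R^K$, that minimize $\max_{S,j,v}|\hat m_{S,j}(v)-\hat\pi_{S,j}(\hat B'v)|$ to within $\sqrt{d/n}$.
\end{enumerate}
The link enters only through $K$, $k$ and the choice of slices.

\begin{theorem}\label{t:minimax}
Under $(\mathcal A_{1\to3})$, there are constants $c,C,d_0,N_0$ such that the following holds for $d\ge d_0$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(i)] For every $N\ge2$ and every quantization scheme, an $\eps$-accurate estimator needs $n\ge c\,d\eps^{-2}\rho^{-k}$, even if the link is known.
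\item[(ii)] For every $N\ge N_0$ and every optimal grid, the above estimator is $\eps$-accurate when $n\ge C\,d\eps^{-2}\rho^{-k}$.
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices A.3 and A.4.

\medskip

So optimal grids, which are designed with no reference to $Y$, are rate-optimal among convex partitions for all these links at once. Each inverse moment costs one factor $1/\rho$.

\subsection{The role of convexity}

In the single-index case, updating the grids during the experiment saves at most a factor of order $d$ at fixed accuracy.

\begin{theorem}\label{t:online}
Assume $(\mathcal A_{1\to3})$, $K=1$ and $d\ge2$. Allow the $i$-th convex partition, with at most $N$ cells, to depend on the responses and cells observed before time $i$. Then a $1/4$-accurate estimator needs $n\ge c\rho^{-k}$.
\end{theorem}

Giving up convexity can save much more.

\begin{proposition}\label{p:bit}
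Assume $(\mathcal A_{1\to3})$, $K=1$ and $k$ odd. There are random two-cell partitions, not convex in general and independent of the sample, for which $n\ge Cd^{(k+3)/2}\eps^{-2}$ observations give an $\eps$-accurate estimator.
\end{proposition}
Both results are proved in Appendix A.5. For odd $k\ge3$ and $N$ polynomial in $d$, grids therefore lose a factor at least $c\,d^{(k-1)/2}/(\log N)^k$ against one well-chosen bit.

\section{Forecasting}\label{s:fore}

The forecast of Aza\"\i s et al.\ returns to the original covariates in order to quantize the estimated index. The next result shows what can happen without this second stage, even in models where SIR applies.

\begin{theorem}\label{t:fore}
Assume $(\mathcal A_1)$ and $K=1$. For every integer $m\ge2$ there are $c,\eta>0$ and two binary links of order $1$, satisfying $(\mathcal A_2)$, with the following property. Take any $d$, any quantization scheme with $n\le c\rho^{-m}$, and any function $\hat r:\R^d\to\R$ built from the quantized sample, possibly with knowledge of $\beta$. Then, for one of the two links and some $\beta$,
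\[
\prob\Big(\int\big|\hat r(x)-\E[Y|X=x]\big|\,\phi(x)\,dx\ge\eta\Big)\ge\frac14 .
\]
\end{theorem}
The proof is given in Appendix A.6. For these links and $N\ge N_0$, the direction itself is found with $\mathcal O(d/\rho)$ observations.

\section{Pooled grids and symmetric dependence}\label{s:pool}

We now return to the first-moment method, with $K=1$. Pooling the SIR matrices over all rotations of a grid $\gamma$ gives
\[
\overline\Gamma=\int\Var\Big(\E\big[\Proj_{O\gamma}(X)\,\big|\,\hat Y\big]\Big)\,dO ,
\]
where $dO$ is Haar measure. This is the limit of the pooled empirical matrices when the sample size, and then the number of independent rotations, tend to infinity. Put
\[
\tau_k=\E\Big(\E\big[(\theta'\hat X)\,h_k(\theta'X)\,\big|\,\theta\big]\Big)^2 .
\]
For $k=2$, this number measures the skewness of the grid.

\begin{theorem}\label{t:pool}
Assume $(\mathcal A_{1\to2})$ and $K=1$, and let the sliced response have order $k$. For each $d$, take a stationary grid with at most $N=N(d)$ points. Then $\overline\Gamma=\lambda_1\beta\beta'+\lambda_2(I_d-\beta\beta')$. If $\tau_k/\rho^{k+2}\to\infty$ as $d\to\infty$, then $\lambda_1>0$ for large $d$ and
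\[
\limsup_{d\to\infty}\frac{\lambda_2}{\lambda_1}\le\frac1{k+1}.
\]
In particular, for large $d$ the principal eigenvector of $\overline\Gamma$ is exactly $\pm\beta$. The condition on $\tau_k$ holds
\begin{enumerate}
\item[(a)] for $k=1$ and all optimal grids with $\log N=o(d)$;
\item[(b)] for every $k$ and the stationary regular simplex with a fixed number $N\ge k+1$ of vertices.
\end{enumerate}
\end{theorem}
The proof is given in Appendix A.7.

\medskip

Gou and Long (2026) proved that the optimal three-point grid is an equilateral triangle. So pooled SIR on this grid handles symmetric dependence of order two in high dimension, although the unquantized SIR matrix is zero. The reason is that $\Proj_\gamma$ is a gradient. Some condition on the grid is necessary: a centrally symmetric grid and an even link give $\overline\Gamma=0$.

\section{Concluding remarks}

For Gaussian covariates and smooth links, we have determined the cost of nearest-neighbour quantization up to constants, and we have shown that rotated optimal grids attain it. Theorem~\ref{t:pool} confirms, in high dimension and for suitable grids, the robustness that Aza\"\i s et al.\ expected from their experiments.

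Several points remain open. Other elliptical laws are not treated. The estimator of Section~\ref{s:est} takes exponential time, and we give no upper bound matching Theorem~\ref{t:online}. Theorem~\ref{t:pool} is a population result, and for $k\ge2$ we do not know which large optimal grids satisfy its condition.

\appendix
\section{Proofs}

Let $L=\log(eN)$, so that $L\le3\log N$. Let $G$ be a standard Gaussian vector independent of everything else. A polynomial $P$ of degree $m$ satisfies $\|P(G)\|_q\le(q-1)^{m/2}\|P(G)\|_2$ for $q\ge2$ (hypercontractivity; see Janson, 1997). Its Hermite expansion also gives $\E|\nabla P(G)|^2\le m\E P(G)^2$. When $P$ is homogeneous, passing to polar coordinates yields
\begin{equation}\label{e:bern}
\E|\nabla P(\theta)|^2\le m(d+2m-2)\,\E P(\theta)^2 .
\end{equation}

\subsection{Proof of Theorem \ref{t:convex}}

Here constants depend only on the integer indices. Discard the cells with empty interior. Separating a cell from each of the others shows that its closure is an intersection of fewer than $N$ half-spaces. So each cell, and each of its faces, is a polyhedron with fewer than $N$ facets.

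For a face $F$, possibly a whole cell, let $x_F$ be its point nearest to the origin. Using Lebesgue measure on the affine hull of $F$, put
\[
u_F(v)=\int_F\phi(x-v)\,dx,\quad w_F=u_F(0),\quad \Lambda_F=1+\log\frac1{w_F},\quad D_{j,\ell}(F)=\nabla^\ell\Delta^ju_F(0).
\]
On $F$ we have $|x|^2\ge|x_F|^2+|x-x_F|^2$. Hence $w_F\le e^{-|x_F|^2/2}$ and $|x_F|^2\le2\Lambda_F$. For a cell $V$, the value of $\Pi\tr^j\Her_{\ell+2j}(X)$ on $V$ is $D_{j,\ell}(V)/w_V$.

If $F$ has codimension $r$, then
\begin{equation}\label{e:level}
\|D_{0,\ell}(F)\|\le C_{\ell,r}\,w_F\Lambda_F^{\ell/2}.
\end{equation}
To see this, write the affine hull as $a+E$ with $a\perp E$, and let $\mu_E$ be the standard Gaussian measure on $E$. For a unit tensor $A$, the function $y\mapsto\langle\Her_\ell(a+y),A\rangle$ on $E$ has a Hermite component of degree $i$ with norm at most $C(1+|a|)^{\ell-i}$. Its $\mathbf L^t(\mu_E)$ norm is therefore at most $C(1+|a|+\sqrt t)^\ell$. Now $|a|^2\le2\Lambda_F$ and $\mu_E(F-a)\ge w_F$, so H\"older's inequality with $t=2\Lambda_F$ gives \eqref{e:level}.

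We first prove the case $q=1$ of \eqref{e:trace}.

\begin{lemma}\label{l:one}
For every convex partition with at most $N$ cells, $\sum_V\|D_{j,\ell}(V)\|\le CL^{j+\ell/2}$.
\end{lemma}

\begin{proof}
Let $F$ have codimension $r$. For a facet $F'$ of $F$, let $\delta_{F,F'}\ge0$ be the distance from $x_F$ to the affine hull of $F'$. Apply the divergence theorem on $F$ to the field $(x-x_F)\phi(x-v)$. This is a Gaussian form of the volume recursion of Lasserre (1983), and it gives
\[
\sum_{F'}\delta_{F,F'}u_{F'}(v)=\int_F\big[d-r-(x-x_F)'(x-v)\big]\phi(x-v)\,dx
=-\Delta u_F-ru_F-(v-x_F)'\nabla u_F .
\]
Apply $\nabla^\ell\Delta^{j-1}$ at $v=0$ and use Euler's relation for $v'\nabla$. We obtain
\begin{equation}\label{e:rec}
D_{j,\ell}(F)=D_{j-1,\ell+1}(F)(x_F,\cdot)-(r+\ell+2j-2)D_{j-1,\ell}(F)-\sum_{F'}\delta_{F,F'}D_{j-1,\ell}(F').
\end{equation}

A \emph{flag} of length $r$ is a chain $F_0\supset\dots\supset F_r$ in which $F_0$ is a cell and each $F_i$ is a facet of $F_{i-1}$. Its weight is $\omega=\prod_i\delta_{F_{i-1},F_i}\ge0$. There are at most $N^{r+1}$ flags of length $r$. Along a flag, $\delta_{F_{i-1},F_i}\le|x_{F_i}-x_{F_{i-1}}|\le|x_{F_i}|$, and every $|x_{F_i}|$ is at most $|x_{F_r}|\le(2\Lambda_{F_r})^{1/2}$. Put
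\[
M_r(a)=\sum_{\text{flags of length }r}\omega\,w_{F_r}\Lambda_{F_r}^a,\qquad M_r=M_r(0).
\]
If $w_{F_r}\ge N^{-2(r+1)}$, then $\Lambda_{F_r}\le CL$. Otherwise the summand is at most $Cw_{F_r}^{1/2}\le CN^{-(r+1)}$. Therefore
\begin{equation}\label{e:M}
M_r(a)\le CL^a(M_r+1).
\end{equation}

Iterate \eqref{e:rec} $j$ times, starting from a cell $V$. A term that has descended $r$ times is attached to a flag of length $r$. It consists of the weight $\omega$, a bounded coefficient, and the tensor $D_{0,\ell+a}(F_r)$ contracted with $a\le j-r$ of the vectors $x_{F_i}$. By \eqref{e:level}, its norm is at most $C\omega w_{F_r}\Lambda_{F_r}^{\ell/2+j-r}$. Summing over the cells gives
\begin{equation}\label{e:sum}
\sum_V\|D_{j,\ell}(V)\|\le C\sum_{r=0}^jM_r(\ell/2+j-r).
\end{equation}

It remains to bound $M_j$, and here we use that the cells form a partition. Since $\sum_Vu_V\equiv1$, we have $\sum_VD_{j,0}(V)=0$ for $j\ge1$. In the expansion of this sum, the terms with $j$ descents all have the same sign, and they add up to $(-1)^jM_j$. Hence
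\[
M_j\le C\sum_{r<j}M_r(j-r).
\]
As $M_0=1$, induction and \eqref{e:M} give $M_j\le CL^j$. Insert this in \eqref{e:M} and \eqref{e:sum}.
\end{proof}

We pass to higher moments by interpolation in the variance. For a cell $V$, put
\[
f_V(s)=\nabla_v^\ell\,\prob(v+\sqrt sX\in V)\big|_{v=0}.
\]
By the heat equation and scaling, $f_V^{(r)}(s)=2^{-r}s^{-r-\ell/2}D_{r,\ell}(V/\sqrt s)$. The sets $V/\sqrt s$ form a convex partition, so Lemma~\ref{l:one} applies at every $s\ge1$. Let $A_V$ be the supremum of $\|f_V^{(r)}\|$ on $I=[1,1+1/L]$. Then
\begin{equation}\label{e:A}
\sum_VA_V\le\sum_V\Big(\|f_V^{(r)}(1)\|+\int_I\|f_V^{(r+1)}\|\Big)\le CL^{r+\ell/2}.
\end{equation}

Let $L_V=L+\log(1/w_V)$ and $1\le s\le1+1/L_V$. By convexity, $\sqrt sX\in V$ implies $X+v\in V$, where $v=(1-s^{-1/2})x_V$. We have $|v|^2\le1/(2L_V)$. H\"older's inequality with exponent $L_V$ gives
\[
\prob(\sqrt sX\in V)\le w_V^{1-1/L_V}e^{L_V|v|^2/2}\le4w_V .
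\]
By \eqref{e:level}, it follows that $\|f_V(s)\|\le Cw_VL_V^{\ell/2}$ on this interval. For $j=0$ this is the bound we need.

For $j\ge1$ take $r=2qj$. Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give, for $0<t\le1/L_V$,
\[
\|f_V^{(j)}(1)\|\le C\big(w_VL_V^{\ell/2}t^{-j}+A_Vt^{r-j}\big).
\]
Optimizing in $t$, as in the Landau--Kolmogorov inequality, yields
\[
\frac{\|D_{j,\ell}(V)\|}{w_V}\le CL_V^{j+\ell/2}+CL_V^{\frac\ell2(1-\frac1{2q})}\Big(\frac{A_V}{w_V}\Big)^{1/(2q)}.
\]
Now let $V$ be the cell containing $X$. We have $\prob(L_V>L+\log N+t)\le e^{-t}$, so every $\mathbf L^t$ norm of $L_V$ is $\mathcal O(L)$. By \eqref{e:A}, the $\mathbf L^{2q}$ norm of $(A_V/w_V)^{1/(2q)}$ is at most $CL^{j+\ell/(4q)}$. H\"older's inequality proves \eqref{e:trace}.

Finally, for a symmetric tensor $T$ of order $m$,
\[
\langle T,G^{\otimes m}\rangle=\sum_j\frac{m!}{2^jj!(m-2j)!}\,\big\langle\tr^jT,\Her_{m-2j}(G)\big\rangle .
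\]
For $q\ge2$, hypercontractivity and polar coordinates give $\|\langle T,\theta^{\otimes m}\rangle\|_q\le Cd^{-m/2}\sum_j\|\tr^jT\|$. Apply this to $T=\Pi\Her_m(X)$ and use \eqref{e:trace}. This proves \eqref{e:ridge} when $\log N\le d$. Otherwise it follows from Jensen's inequality. $\Box$

\subsection{Summation over the degrees}

Put $T_j=\Pi\Her_j(X)/\sqrt{j!}$ and $\alpha_j=\|\Pi h_j(\theta'X)\|_2=\|\langle T_j,\theta^{\otimes j}\rangle\|_2$. The constants of Theorem~\ref{t:convex} grow with the degree, so high degrees need a separate bound.

\begin{lemma}\label{l:sum}
For each $A\ge1$ there is $c_0\in(0,1)$ with the following property. If $\rho\le c_0$ and $J=\lfloor c_0d\rfloor$, then every convex partition with at most $N$ cells satisfies, for all $m\ge1$,
\[
\sum_{j=m}^JA^j\alpha_j\le C_{A,m}\,\rho^{m/2}.
\]
\end{lemma}

\begin{proof}
For complex $z$, let
\[
\Psi(z)=\Pi e^{zG'X-z^2|G|^2/2}=\sum_jz^j\langle T_j,G^{\otimes j}\rangle/\sqrt{j!}.
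\]
The mean of $\E|\Psi(z)|^2$ over the circle $|z|^2=\eta\le1/10$ is at least $\eta^jd^j\alpha_j^2/j!$.

Let $X,\tilde X$ be two independent draws from the same random cell. Relative to two independent Gaussian vectors, their joint density is $\sum_V\one_{V\times V}/w_V$. For $q\ge2$, this density has $\mathbf L^{q/(q-1)}$ norm at most $N^{1/q}$. With $a=\operatorname{Re}z^2$, integration in $G$ gives
\[
\E|\Psi(z)|^2\le(1+2a)^{-d/2}\,\E\exp\frac{a(|X|^2+|\tilde X|^2)+2\eta X'\tilde X}{2(1+2a)}\le\E e^{\eta\xi},
\]
where $\xi=\big||X|^2+|\tilde X|^2-2d\big|+2|X'\tilde X|$. We used $\log(1+2a)\ge2a/(1+2a)$.

For independent Gaussian vectors, $\E e^{\lambda\xi}\le4e^{C\lambda^2d}$ when $0\le\lambda\le c$. By H\"older's inequality, $\E|\Psi(z)|^2\le(4N)^{1/q}e^{Cq\eta^2d}$ when $q\eta\le c$. Choose $q=2(L+j)/j$ and $\eta=j/\sqrt{d(L+j)}$. These are admissible for $j\le J$ if $c_0$ is small, and they give
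\[
\alpha_j\le\big(C(L+j)/d\big)^{j/4}\le(C'\rho)^{j/4}+(C'j/d)^{j/4}.
\]
If $c_0$ is small in terms of $A$, both terms decrease geometrically for $j\le J$ after multiplication by $A^j$. So the degrees $j\ge2m$ contribute $\mathcal O(\rho^{m/2})$. For $m\le j<2m$, use \eqref{e:ridge}.
\end{proof}

In particular, let $g=\sum_{j\ge m}g_jh_j$, with coefficients that decay faster than any power. Then, for all $d$ and $N$,
\begin{equation}\label{e:g}
\|\Pi g(\theta'X)\|_2\le C_g\,\rho^{m/2}.
\end{equation}
Indeed, the degrees above $J$ contribute $\mathcal O(d^{-m})$, and the case $\rho>c_0$ is trivial.

\subsection{Proof of Theorem \ref{t:minimax}(i)}

Rotate $\R^K$ so that $c_j(Y)(e_K,\cdot)=0$ for $1\le j<k$. Give $B$ the Haar prior, and reveal its first $K-1$ columns to the statistician. The last column $\beta$ is then uniform on a sphere of dimension $d-K$.

Fix a convex partition. Let $s=\partial_{z_K}\log p(Y|Z)$ and $X_\perp=(I_d-BB')X$. The score of one observation with respect to $\beta$ is $\E[sX_\perp|B,Y,\text{cell}]$. Differentiation is legitimate because, by $(\mathcal A_2)$, the map $B\mapsto p(y|B'\cdot)\phi$ is $C^1$ in $\mathbf L^1$ for almost every $y$. Let $\mathcal I$ be the mean squared norm of the score, averaged over $B$. We claim that
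\begin{equation}\label{e:fisher}
\mathcal I\le Cd\rho^k .
\end{equation}
Take $c_0$ and $J$ from Lemma~\ref{l:sum} with $A=3K$. If $\rho>c_0$, the claim follows from $\mathcal I\le\E s^2|X_\perp|^2\le Cd$. So assume $\rho\le c_0$.

\paragraph{Expansion of the likelihood.} Let $\mathcal L=-\Delta+z'\nabla$, and let $\psi$ be a normalized Hermite polynomial of degree $j$ on $\R^K$. Integration by parts gives, for every integer $M$,
\[
\E[\psi(Z)|Y]=j^{-M}\,\E\big[\psi(Z)\,\mathcal L^Mp(Y|Z)/p(Y|Z)\,\big|\,Y\big].
\]
An orthonormal basis has at most $(j+1)^K$ such polynomials. By $(\mathcal A_2)$, $\E\|c_j(Y)\|$ therefore decays faster than any power of $j$. So the set
\[
\Omega=\Big\{y:\sum_{j>J}j\|c_j(y)\|\le d^{-k}\Big\}
\]
satisfies $\prob(Y\notin\Omega)\le Cd^{-2k}$.

Let $p(y)$ be the marginal density and $g_y(z)=p(y|z)/p(y)$. For almost every $y\in\Omega$, the series $\sum_j\langle c_j(y),\Her_j\rangle/\sqrt{j!}$ converges in $\mathbf L^2$ together with its gradient. Its sum is $g_y$, because the two functions have the same moments against $\phi$, and these moments have sub-Gaussian growth.

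Let $\prob_0$ be the law under which $Y$, $X$ and $B$ are independent. Relative to $\prob_0$, the density of one observation is $\mathcal R=\Pi g_Y(B'X)$. On $\{Y\in\Omega\}$,
\begin{equation}\label{e:exp}
\mathcal R=1+\sum_{j\ge1}\langle c_j(Y),T_j\circ B\rangle ,
\end{equation}
where $T_j\circ B=T_j(B\cdot,\dots,B\cdot)$. Its derivative in a direction $e$ orthogonal to the columns of $B$ is
\begin{equation}\label{e:grad}
\partial_e\mathcal R=\sum_{j\ge k}j\,\big\langle c_j(Y)(e_K,\cdot),\,T_j(e,B\cdot,\dots,B\cdot)\big\rangle .
\end{equation}

\paragraph{Reduction to one direction.} Let $U$ be a symmetric tensor of order $j$ on $\R^K$, let $G_K$ be standard Gaussian in $\R^K$, and put $u=G_K/|G_K|$. We have $j!\|U\|^2\le\E\langle U,G_K^{\otimes j}\rangle^2$ and $\E|G_K|^{2j}\le(2K)^jj!$. Therefore
\begin{equation}\label{e:polar}
\|U\|^2\le(2K)^j\,\E\langle U,u^{\otimes j}\rangle^2 .
\end{equation}
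The vector $Bu$ is uniform on the sphere of $\R^d$. With \eqref{e:bern}, this gives
\[
\E_0\|T_j\circ B\|^2\le(2K)^j\alpha_j^2,\qquad \E_0\|T_j(\cdot,B\cdot,\dots,B\cdot)\|^2\le(2K)^jd\,\alpha_j^2 .
\]
Moreover $\E\|c_j(Y)\|^2\le K^j$. Apply Minkowski's inequality to \eqref{e:grad}. Lemma~\ref{l:sum} handles $j\le J$, and the definition of $\Omega$ handles $j>J$. We get
\begin{equation}\label{e:good}
\E_0\big[|\nabla_\beta\mathcal R|^2\,\one_\Omega(Y)\big]\le Cd\rho^k .
\end{equation}

\paragraph{Small denominators.} Let $\mathcal E=\{Y\notin\Omega\}\cup\{\mathcal R<1/2\}$. By the same argument, on $\{Y\in\Omega\}$ the terms $j\ge2k$ of \eqref{e:exp} have a sum with $\mathbf L^2(\prob_0)$ norm $\mathcal O(\rho^k)$. Each of the terms $1\le j<2k$ has $\mathbf L^{4k}(\prob_0)$ norm $\mathcal O(\rho^{1/2})$, by \eqref{e:polar}, Jensen's inequality and \eqref{e:ridge}. Since $\prob\le\prob_0$ on $\{\mathcal R<1/2\}$, Markov's inequality gives $\prob(\mathcal E)\le C\rho^{2k}$.

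The contribution of $\mathcal E$ to $\mathcal I$ is at most $\E[s^2|X_\perp|^2\one_{\mathcal E}]\le Cd\,\prob(\mathcal E)^{1/2}\le Cd\rho^k$. The contribution of its complement is $\E_0[|\nabla_\beta\mathcal R|^2\mathcal R^{-1}\one_{\mathcal E^c}]$, which is bounded by \eqref{e:good}. This proves \eqref{e:fisher}.

\paragraph{Conclusion.} Let $\sigma$ be the uniform law on the sphere of dimension $D=d-K\ge3$. The Sobolev inequality (Beckner, 1993) states that
\[
\|\psi\|_{2D/(D-2)}^2\le\|\psi\|_2^2+\frac4{D(D-2)}\|\nabla\psi\|_2^2 .
\]
By H\"older's inequality, $\int_{\mathcal B}\psi^2d\sigma$ is at most $\sigma(\mathcal B)^{2/D}$ times the right side, for any set $\mathcal B$.

Fix the data and the revealed columns. Let $\mathcal B$ be the set of $\beta$ for which the estimate has error at most $\eps$. Any two of its points make an angle whose sine is at most $2\eps$, so $\sigma(\mathcal B)\le(2\eps)^D$. Take for $\psi$ the square root of the likelihood, and integrate over the data, the partitions and the revealed columns. Fisher information is additive given the partitions, so
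\[
\frac34\le4\eps^2\Big(1+\frac{Cnd\rho^k}{D(D-2)}\Big).
\]
As $4\eps^2\le1/4$, the result follows. $\Box$

\subsection{Proof of Theorem \ref{t:minimax}(ii)}

Let $W$ be a generic $W_i$, and put $U=X/|X|$, $\Theta=U'W$ and $P_j=Q_j/Q_j(1)$. The vector $W$ is uniform on the sphere.

\begin{lemma}\label{l:angle}
If $d$ and $N$ are large enough in terms of $k$, then every optimal grid satisfies, for $1\le j\le k$,
\[
\kappa_j:=\E P_j(\Theta)\ge c\rho^{j/2},\qquad \|P_j(\Theta)\|_2\le C\rho^{j/2}.
\]
\end{lemma}

\begin{proof}
Put $b=\rho d$. The law of $\Theta$ can be computed with the unrotated grid. Since $|\Theta|$ is at most the largest of $N$ variables $|U'a|$ with $|a|=1$, we have $\|\Theta\|_q\le C_q\sqrt\rho$.

Compare $\gamma$ with the grid $\{\pm\sqrt{2/\pi}\}$ on $\min(d,\lfloor\log_2N\rfloor)$ coordinates. By stationarity,
\begin{equation}\label{e:energy}
\nu:=\E|\hat X|^2=d-\E|X-\hat X|^2\ge cb .
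\end{equation}
The convex function $u(x)=\max_{a\in\gamma}(a'x-|a|^2/2)$ has gradient $\Proj_\gamma$ and mean $\nu/2$. By the Gaussian Poincar\'e inequality, its variance is at most $\nu$. So $u(X)\ge\nu/4$ with probability at least $1-16/\nu$. On this event $\Theta>0$, and
\[
u(X)=|\hat X||X|\Theta-|\hat X|^2/2\le|X|^2\Theta^2/2 .
\]
Also $|X|^2\le2d$ with probability at least $1-2/d$. Thus $\Theta\ge c\sqrt\rho$ outside an event of probability $C/b$. By the Cauchy--Schwarz inequality, $\E\Theta^j\ge\rho^{j/2}(c-Cb^{-1/2})$.

Finally, $P_j(t)=\sum_ia_it^{j-2i}$ with $a_0=1+\mathcal O(1/d)$ and $a_i=\mathcal O(d^{-i})$. The terms $i\ge1$ have $\mathbf L^2$ norm $\mathcal O(\rho^{j/2}/b)$. Both claims follow when $b$ is large.
\end{proof}

For a unit vector $v$, let $m_{S,j}(v)=\E[\one_S(Y)Q_j(v'W)]$. This is a polynomial of degree at most $j$ in $v$, invariant under the orthogonal maps that fix the columns of $B$. On the sphere it therefore equals $\pi_{S,j}(B'v)$, for a polynomial $\pi_{S,j}$ of degree at most $j$ on $\R^K$.

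Given $X$, the law of $W$ is invariant under the rotations that fix $X$, and the law of $\Theta$ depends only on $|X|$. Let $p_S(z)=\prob(Y\in S|Z=z)$. The Funk--Hecke formula gives
\[
m_{S,j}(v)=\E\big[P_j(\Theta)\,\chi(|X|)\big],\qquad \chi(r)=\E\big[p_S(rB'U)Q_j(v'U)\big].
\]
Here $|\chi|\le1$, and $p_S$ is continuous by Scheff\'e's lemma. Let $d\to\infty$ with $B'v=z$ fixed. Then $\sqrt d\,(B'U,v'U)$ is asymptotically Gaussian and $Q_j(t/\sqrt d)\to h_j(t)$. So $\chi(|X|)$ converges in $\mathbf L^2$ to
\[
\pi^\infty_{S,j}(z)=\big\langle\E[\one_S(Y)\Her_j(Z)],z^{\otimes j}\big\rangle/\sqrt{j!}.
\]
By Lemma~\ref{l:angle}, $\pi_{S,j}/\kappa_j\to\pi^\infty_{S,j}$ on the unit ball, uniformly in $N\ge N_0$ and in the grid. The degrees are bounded, so the coefficients converge too. Since $\hat Y$ has order $k$, for $d\ge d_0$ we obtain
\begin{equation}\label{e:ident}
\max_{S,\,j\le k}\ \sup_{|z|\le1}|w'\nabla\pi_{S,j}(z)|\ge c\rho^{k/2}|w|\qquad\text{for all }w\in\R^K.
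\end{equation}

Each variable $\one_S(Y)Q_j(v'W)$ has variance at most 1. By the inequalities of Chebyshev and Hoeffding, a median of $M$ block means has error at most $C\sqrt{M/n}$, except with probability $e^{-M/8}$. So, if $C_1$ is large, with probability at least $3/4$ all the $\hat m_{S,j}(v)$ are within $C\sqrt{d/n}$ of their targets. On this event,
\[
|\pi_{S,j}(B'v)-\hat\pi_{S,j}(\hat B'v)|\le C\sqrt{d/n}\qquad\text{for }v\in\mathcal V.
\]
Along great circles, the difference is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality the bound extends to the whole sphere, at the cost of a factor 2.

Let $E$ be the span of the columns of $B$ and $\hat B$. Since $\dim E\le2K<d$, projecting the sphere on $E$ shows that the same bound holds on the unit ball of $E$. By the equivalence of norms on polynomials, it also holds for first derivatives, with a larger constant. Differentiate along a unit vector $e\in E$ orthogonal to the columns of $\hat B$. The term $\hat\pi_{S,j}(\hat B'\cdot)$ disappears, and \eqref{e:ident} gives $|B'e|\le C\rho^{-k/2}\sqrt{d/n}$. The maximum of $|B'e|$ over such $e$ is $\|\hat B\hat B'-BB'\|_{\rm op}$. $\Box$

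\subsection{Proofs of Theorem \ref{t:online} and Proposition \ref{p:bit}}

For Theorem~\ref{t:online} we may assume $\rho\le c_0$, since $n\ge1$. We use the notation of Appendix A.3. When $K=1$, the sum in \eqref{e:exp} starts at $j=k$. So for every convex partition, the quantity $H(\beta)=1-\E_0[\sqrt{\mathcal R}\,|\,\beta]$ satisfies
\[
\int H\,d\sigma\le\E_0\big[(\mathcal R-1)^2\one_\Omega(Y)\big]+\prob(Y\notin\Omega)\le C\rho^k .
\]

Fix $\beta$. Let $\mathcal R_i$ and $H_i$ correspond to the $i$-th partition, and note that $H_i$ is predictable. Let $t$ be the largest integer not exceeding $n$ with $H_1+\dots+H_t\le1/32$. It is a stopping time. Under $\prob_0$, the stopped product of the $\sqrt{\mathcal R_i}/(1-H_i)$ is a martingale. So the two laws of the stopped experiment have Hellinger affinity at least $31/32$, and total variation distance at most $1/4$.

The event ``the error is at most $1/4$, or $t<n$'' is determined by the stopped experiment. Under $\prob_0$, the partitions and the estimate are independent of $\beta$. Averaging over $\beta$ and using Markov's inequality for $\{t<n\}$ gives
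\[
\frac34\le\frac14+4^{-(d-1)}+Cn\rho^k .
\]
This proves the theorem. $\Box$

\medskip

For Proposition~\ref{p:bit}, we combine the partial trace of Damian et al.\ (2024) with an unbiased random threshold (see Jiang, Gao and Cai, 2026, for such codes). Write $k=2j+1$. For some interval $S$ and some $\mu\ne0$ that does not depend on $d$, we have $\E[\one_S(Y)\Her_k(X)]=\mu\beta^{\otimes k}$.

For each observation draw a uniform $\theta$ and a standard Cauchy variable $t$. Put $w=d^{-j/2}\theta'\tr^j\Her_k(X)$, and record the bit $\one_{\{w>t\}}$. We have $\E w^2\le k!$, so $\E|w|^3\le C$ by hypercontractivity. The variable
\[
\hat w=\pi(1+t^2)\big(\one_{\{w>t\}}-\one_{\{0>t\}}\big)
\]
has conditional mean $w$, and $\E\hat w^2=\pi\E(|w|+|w|^3/3)\le C$. The sample mean of $\one_S(Y)\hat w\theta$ therefore has expectation $\mu d^{-1-j/2}\beta$ and mean squared error at most $C/n$. By Chebyshev's inequality, its direction is $\eps$-accurate once $n\ge Cd^{j+2}\eps^{-2}$. $\Box$

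\subsection{Proof of Theorem \ref{t:fore}}

Choose smooth compactly supported functions $r_0$ and $r_1$, bounded by $1/8$, such that $\E[Zr_0(Z)]\ne0$ and $r_1$ is nonzero and orthogonal to $h_0,\dots,h_{m-1}$. This is possible because the constraints on $r_1$ are finitely many and linear. The two binary links with means $\frac12+r_0\pm r_1$ have order 1 and satisfy $(\mathcal A_2)$. Put $\eta=\E|r_1(Z)|$.

Give $\beta$ the uniform prior and reveal it. Given the cell, the two success probabilities lie in $[1/4,3/4]$ and differ by $2\Pi r_1(\beta'X)$. By \eqref{e:g}, the Kullback--Leibler divergence between the two experiments is at most $Cn\rho^m$. For $n\le c\rho^{-m}$, Pinsker's inequality bounds their total variation distance by $1/2$. So every test errs with probability at least $1/4$ under one of the links. The two regression functions are at $\mathbf L^1$ distance $2\eta$, so a forecast with error less than $\eta$ would identify the link. $\Box$

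\subsection{Proof of Theorem \ref{t:pool}}

The matrix $\overline\Gamma$ commutes with every orthogonal map that fixes $\beta$, which gives its form. Let $P_S=\prob(Y\in S)$, and discard the slices with $P_S=0$. Put $m_S(\theta)=\E[\hat Xp_S(\theta'X)|\theta]$. Since $\E\hat X=0$,
\[
\lambda_1=\sum_S\frac{\E(\theta'm_S(\theta))^2}{P_S},\qquad \lambda_1+(d-1)\lambda_2=\sum_S\frac{\E|m_S(\theta)|^2}{P_S}.
\]
Write $p_S=P_S+\sum_{j\ge k}p_{S,j}h_j$. As shown in Appendix A.3, the coefficients decay faster than any power. Also $\kappa=\sum_Sp_{S,k}^2/P_S>0$. With $\mu_j(\theta)=\E[\hat Xh_j(\theta'X)|\theta]$, decompose
\[
m_S=p_{S,k}\,\mu_k+e_S .
\]

\paragraph{The remainder.} Stationarity gives $\Var(\hat X)\preceq I_d$. Hence $|\E[\hat Xg(X)]|\le\|\Pi g(X)\|_2$ for every $g$. By \eqref{e:g}, $\E|e_S|^2\le C\rho^{k+1}$. For the same reason, the degrees $j\ge k+2$ contribute $\mathcal O(\rho^{(k+2)/2})$ to $\|\theta'e_S\|_2$. Since $\theta'\hat X=\Pi h_1(\theta'X)$, inequality \eqref{e:ridge} gives
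\[
\|\theta'\mu_{k+1}(\theta)\|_2\le\|\Pi h_1(\theta'X)\|_4\,\|\Pi h_{k+1}(\theta'X)\|_4\le C\rho^{(k+2)/2}.
\]
Under the hypothesis on $\tau_k$, and because $\rho d\ge\log2$, it follows that $\E(\theta'e_S)^2=o(\tau_k)$ and $\E|e_S|^2=o(d\tau_k)$.

\paragraph{The main term.} We have $\hat X=\nabla u(X)$, with $u$ as in Lemma~\ref{l:angle}. Integration by parts shows that $\E[\hat X\otimes\Her_k(X)]=\E[u(X)\Her_{k+1}(X)]$, which is a symmetric tensor. So $\mu_k=\nabla P/(k+1)$ for a homogeneous polynomial $P$ of degree $k+1$, and $P(\theta)=\theta'\mu_k(\theta)$ on the sphere. By definition $\E P(\theta)^2=\tau_k$, and \eqref{e:bern} gives
\[
\E|\mu_k(\theta)|^2\le\frac{d+2k}{k+1}\,\tau_k .
\]
Therefore $\lambda_1=\kappa\tau_k(1+o(1))$ and $\lambda_2\le\kappa\tau_k(1+o(1))/(k+1)$.

\paragraph{The two examples.} For (a), inequality \eqref{e:energy} gives $\tau_1\ge(\E|\hat X|^2/d)^2\ge c\rho^2$, and $\rho\to0$.

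For (b), place the vertices at $a\big(e_i-N^{-1}\sum_{j\le N}e_j\big)$, $i\le N$, with $a>0$. The $i$-th cell is $\{x_i=\max_{j\le N}x_j\}$. Let $\phi_1$ and $\Phi$ be the standard normal density and distribution function. Then
\[
\E[\hat X_1X_2\cdots X_{k+1}]=a\,\E\big[(-\phi_1(X_1))^k\,\Phi(X_1)^{N-k-1}\big]\ne0 .
\]
So $P$ is a nonzero polynomial in $N$ variables that does not depend on $d$. Hence $\tau_k=\E P(G)^2/\E|G|^{2k+2}$ is of order $d^{-k-1}$, whereas $\rho^{k+2}$ is of order $d^{-k-2}$. $\Box$

\end{document}
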